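\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Cat}{\operatorname{Cat}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The covariance spectrum of a random linear system\\
at every stable damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the whole limiting spectrum of the stationary covariance
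of a randomly coupled linear system in continuous time. The coupling
entries are independent copies of a bounded, centered real variable,
scaled to have variance $1/N$, and the damping is any fixed $a>1$.
The infinite Schwinger--Dyson hierarchy of this model is replaced by one
explicit quadratic equation for two scalar functions of two frequencies.
The equation has a unique solution that is analytic in the spectral
parameter and trivial at zero, and this solution gives the Stieltjes
transform. It also governs Gaussian triangular drifts with any compactly
supported stable eigenvalue law. We further prove that time reversal
preserves the law of a stable Ginibre drift in every dimension. This
yields closed formulas for the limiting entropy and for the second
moment of the precision matrix. As $a\downarrow1$ after the matrix limit,
the geometric mean of the covariance eigenvalues tends to $2/e$ and
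their mean inverse square tends to $8\zeta(3)-4$. The Stieltjes transform
is not jointly algebraic in the damping and the spectral parameter.
\end{abstract}

\noindent\emph{MSC:} primary 60B20; secondary 46L54.\\
\emph{Keywords:} random matrices, Lyapunov equation, DT-element,
time reversal.

\section{Introduction}

A stable linear network driven by white noise settles into a Gaussian
state. The eigenvalues of its covariance are the variances found by
principal component analysis. Their reciprocals are control costs, and
the sum of their logarithms fixes the entropy of the state. We determine
their limiting distribution for
\[
 dY_t=(X_N-aI)Y_t\dd t+dB_t,\qquad a=1+\delta,
\]
at every fixed $\delta>0$. Here $B_t$ is an independent standard Brownian
motion and $X_N=N^{-1/2}(\xi_{ij})$, where the $\xi_{ij}$ are independent
copies of a real variable $\xi$ such that
\begin{equation}\label{eq:entries}
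 \E\xi=0,\qquad \E\xi^2=1,\qquad \xi\hbox{ is bounded}.
\end{equation}
The stationary covariance $Q_{N,\delta}$ is the solution of
\[
 (aI-X_N)Q+Q(aI-X_N)^{\mathsf T}=I.
\]
Unstable samples have vanishing probability, and we put $Q_{N,\delta}=I$
on them.

For a normal coupling matrix, the spectrum of $Q$ can be read from that
of the drift. For independent entries it depends on the eigenvectors as
well. Zavatone-Veth \cite{ZV} found a closed equation for the analogous
spectrum in discrete time. In continuous time his calculation produces
an infinite hierarchy, whose analysis he left open. Feng \cite{Feng}
then identified the top of the spectrum as $\delta\to0$, which involves
a fraction of order $\delta^{3/2}$ of the eigenvalues.

Our main result is a closed equation for the whole spectrum. Its unknowns
are scalar functions of two frequencies. Let $\HH=\{x\in\C:\Re x\ge0\}$,
and let $\mathcal A$ be the Banach space of functions that are continuous
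on $\HH^2$, holomorphic in its interior, and satisfy
\[
 \sup_{\HH^2}\,(1+|x|)(1+|y|)\,|F(x,y)|<\infty.
\]
Split $L^2(\R^2)$ into four orthogonal subspaces $L^2_{\pm\pm}$ according
to the quadrant that supports the inverse Fourier transform. By the
Paley--Wiener theorem, $F\in\mathcal A$ implies that
$(u,v)\mapsto F(\pm iu,\pm iv)$ lies in $L^2_{\pm\pm}$, with matching
signs. Let $\Pi$ be the orthogonal projection onto
$L^2_{+-}\oplus L^2_{-+}$. The damping enters only through
\begin{equation}\label{eq:Ecirc}
 E(x,y)=\frac{(a+x)(a+y)}{(a+x)(a+y)-1}.
\end{equation}
The equation is
\begin{equation}\label{eq:main}
 (u+v)\bigl(|\Phi(iu,iv)|^2-|\Psi(-iu,iv)|^2\bigr)
 =2\theta\,\Im\bigl(\Phi(iu,iv)\,\overline{E(iu,iv)}\bigr),
 \qquad u,v\in\R.
\end{equation}
In later identities on $\R^2$ we omit the arguments: $\Psi$ and its
Taylor coefficients are evaluated at $(-iu,iv)$, and all other
holomorphic functions at $(iu,iv)$.

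\begin{theorem}\label{thm:main}
Assume \eqref{eq:entries} and fix $\delta>0$. The empirical eigenvalue
distribution of $Q_{N,\delta}$ converges weakly in probability to a law
$\mu_\delta$ with compact support in $(0,\infty)$. The transform
\[
 M(\theta)=\int\frac{\theta\lambda}{1+\theta\lambda}\,\mu_\delta(\dd\lambda)
\]
is determined in each of the following two ways.
\begin{enumerate}
\item[\rm(a)] There is exactly one real-analytic map
$\theta\mapsto(\Phi_\theta-1,\Psi_\theta-1)$ from $[0,\infty)$ to
$\mathcal A^2$ that vanishes at $\theta=0$ and solves \eqref{eq:main}.
For every $\theta\ge0$,
\[
 M(\theta)=\lim_{x\to+\infty}x^2\bigl(\Phi_\theta(x,x)-1\bigr).
\]
\item[\rm(b)] Let $\theta>0$, and suppose that $\theta\le\delta^3$ or
$a\ge\sqrt2$. Put $\ell=\theta^2/(\theta^2+(u+v)^2)$. The equation
\begin{equation}\label{eq:log}
 \Pi\log\bigl((1-\ell)e^{\chi}+\ell|E|^2\bigr)=0
\end{equation}
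has exactly one real solution $\chi\in\Pi L^2(\R^2)$, and
\begin{equation}\label{eq:integral}
 M(\theta)=\frac1{4\pi^2}\iint_{\R^2}
      \log\bigl(1-\ell+\ell|E|^2e^{-\chi}\bigr)\dd u\dd v.
\end{equation}
\end{enumerate}
\end{theorem}

The function $M$ is the Stieltjes transform in another coordinate, so
its values on any interval determine $\mu_\delta$. One real equation
suffices for two unknowns because $\Phi-1$, $\Psi-1$ and their conjugates
occupy four different quadrants. The restriction in part~(b) serves only
to exclude zeros of $\Psi$. We do not know whether it can be removed.

The equation is not special to the circular law.
Theorem~\ref{thm:general} proves it when the drift has any compactly
supported stable eigenvalue law and a Gaussian triangular part. Only the
function $E$ changes. This class contains the limits of the complex
elliptic Ginibre ensembles, which model partially symmetric coupling, as
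well as purely feedforward networks.

A second structure gives explicit values. Run backward, the stationary
process is again linear, with a drift that depends on $Q$.
Theorem~\ref{thm:reversal} shows that for Gaussian entries, conditionally
on stability, the reversed drift has exactly the law of the original
one. It has the following consequences.

\begin{theorem}\label{thm:explicit}
Assume \eqref{eq:entries}, fix $\delta>0$, and write $a=\cosh\kappa$ with
$\kappa>0$. Then
\begin{equation}\label{eq:entropy}
 \frac1N\log\det Q_{N,\delta}\xrightarrow{\Prob}
 \int\log\lambda\,\mu_\delta(\dd\lambda)
 =\log(1+e^{-2\kappa})-\kappa-e^{-2\kappa}.
\end{equation}
Moreover $\int\lambda^{-1}\mu_\delta(\dd\lambda)=2a$, and
\begin{equation}\label{eq:lambert}
 \int\lambda^{-2}\mu_\delta(\dd\lambda)
 =4a^2+8a\sinh^3\!\kappa\,\sum_{k\ge2}\frac{\cosh k\kappa}{\sinh^3k\kappa}.
\end{equation}
\end{theorem}

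\begin{corollary}\label{cor:critical}
As $\delta\downarrow0$, the laws $\mu_\delta$ converge weakly to a
probability measure $\mu_0$ with
\[
 \int\log\lambda\,\mu_0(\dd\lambda)=\log2-1,\qquad
 \int\lambda^{-1}\mu_0(\dd\lambda)=2,\qquad
 \int\lambda^{-2}\mu_0(\dd\lambda)=8\zeta(3)-4.
\]
The Stieltjes transform $\int(\lambda-z)^{-1}\mu_\delta(\dd\lambda)$ is
not an algebraic function of $(\delta,z)$.
\end{corollary}

Thus \eqref{eq:main} cannot be replaced by a polynomial equation in the
damping, the spectral parameter and the transform, of the kind that
defines the Marchenko--Pastur family.

\subsection{Previous work}

The closest works are \cite{ZV} and \cite{Feng}. For Gaussian entries,
\cite{ZV} proves that the limit $\mu_\delta$ exists and computes the free
derivative of the limiting covariance, which we use in integral form in
\eqref{eq:derivatives}. The closure obtained there in discrete time rests
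on invariance under rotations of the coupling by a phase. The
continuous-time covariance has no such invariance. Feng evaluates the
leading term of each moment of $\mu_\delta$ as $\delta\downarrow0$,
obtains a beta-product law and the rank exponent $4/3$, and lets $\delta$
decrease with $N$. Our matrix limits keep $\delta$ fixed.

Fyodorov, Gudowska-Nowak, Nowak and Tarnowski \cite{FGNT} give the
covariance spectrum for normal ensembles. They study it numerically when
the triangular part of a Ginibre matrix is rescaled, a model whose
large-dimensional version falls under Theorem~\ref{thm:general}.
Hennequin, Vogels and Gerstner \cite{HVG} use the triangular form to
study the total variance. Symmetric coupling is treated in \cite{PR}, and
the covariance at a single frequency in \cite{HS}.

The limiting triangular operators were introduced by Dykema and Haagerup
\cite{DH}. Eynard and Orantin \cite{EO} express each planar mixed
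correlator of the two-matrix model through its two-point function, and
Eynard and Prats Ferrer \cite{EP} connect that model with triangular
Gaussian integrals. These formulas suggest why $E$ should be the only
input, but their size grows with the order of the moment.
Lemma~\ref{lem:product} is a version of the product formulas of Chalker
and Mehlig \cite{CM} and Bourgade and Dubach \cite{BD}.

The proof of \eqref{eq:main} borrows flux conservation from
one-dimensional scattering theory. Krajenbrink and Le Doussal \cite{KL}
use scattering data in a similar spirit to close a boundary value problem
for the KPZ equation. The formula for the reversed drift is classical.
Its measure-preserving property is a matrix counterpart of the Brownian
output theorems of O'Connell and Yor \cite{OY}.

\subsection{The argument}

Gaussian integration by parts applied to $(1+\theta Q)^{-1}$ produces
an integral of products of traces. This term generates the hierarchy.
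In Section~\ref{sec:triangular} we choose the test word so that the term
becomes a Hermitian integral operator acting on a single function of
time. That function solves a Schr\"odinger equation on the half-line with
an unknown nonlocal potential. The flux is the same at zero and at
infinity whatever the potential is, and this equality is
\eqref{eq:main}.

Section~\ref{sec:reversal} proves invariance under time reversal by a
Jacobian computation and carries it to the limit.
Section~\ref{sec:monotone} uses it to bound $\Psi$ and takes logarithms
in \eqref{eq:main}. Section~\ref{sec:explicit} computes the entropy and
the inverse moments. Section~\ref{sec:iid} returns to independent entries
and proves the statements above.

\section{The triangular covariance}\label{sec:triangular}

We write the drift as $-A$, and call $A$ \emph{stable} if its spectrum
lies in the open right half-plane. Fix $\gamma>0$ and a probability
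measure $\nu$ with compact support in that half-plane. Let
\begin{equation}\label{eq:model}
 A_N=\Lambda+T,\qquad \Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_N).
\end{equation}
The $\lambda_j$ have law $\nu$, the matrix $T$ is strictly lower
triangular with centered, rotation-invariant complex Gaussian entries of
variance $\epsilon=\gamma/N$, and all these variables are independent.
Put $\tau_N=N^{-1}\tr$.

We use three results of \cite{DH}. The expected $*$-moments of $A_N$
converge to those of an element $A$ of a von Neumann algebra
$\mathcal M$ with a faithful tracial state $\tau$, called a DT-element.
The spectrum of $A$ is the support of $\nu$. If $\gamma=1$ and $\nu$ is
uniform on $\{|\lambda-a|\le1\}$, then $A=a-c$ with $c$ standard
circular. We call this \emph{the circular case}. Normalized traces of
polynomials in $A_N,A_N^*$ have variance $O(1/N)$, by the Gaussian
Poincar\'e inequality in $T$ and the Efron--Stein inequality in
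$\Lambda$. They therefore converge in $L^2$.

For $t,\theta\ge0$ and $x,y\in\HH$, define
\[
 U_t=e^{-tA},\qquad q=\int_0^\infty U_tU_t^*\dd t,\qquad
 G=(1+\theta q)^{-1},
\]
\[
 R_x=(x+A)^{-1},\qquad S_y=(y+A^*)^{-1}.
\]
Stability makes $\norm{U_t}$ decay exponentially and gives
$\norm{R_x}+\norm{S_x}\le C/(1+|x|)$. The operator $q$ is bounded, is at
least $1/(2\norm A)$, and is the unique solution of $Aq+qA^*=1$. Set
\begin{align*}
 E(x,y)&=1+\gamma\,\tau(R_xS_y),\\
 \Phi_\theta(x,y)&=1+\gamma\,\tau\bigl(R_x(1-G)S_y\bigr),\\
 \Psi_\theta(x,y)&=1-\gamma\theta\,\tau(qS_xGS_y),
\end{align*}
and $M(\theta)=\tau(1-G)$. In the circular case
$\tau(c^mc^{*n})=\mathbf 1_{\{m=n\}}$, so $E$ is \eqref{eq:Ecirc}.

\begin{theorem}\label{thm:general}
For every $\gamma$ and $\nu$ as above,
\begin{equation}\label{eq:E}
 E(x,y)=\exp\left(\gamma\int
      \frac{\nu(\dd\lambda)}{(x+\lambda)(y+\bar\lambda)}\right).
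\end{equation}
The map $\theta\mapsto(\Phi_\theta-1,\Psi_\theta-1)$ is the unique
real-analytic map from $[0,\infty)$ to $\mathcal A^2$ that vanishes at
zero and solves \eqref{eq:main} with this $E$. For all $\theta\ge0$,
\begin{equation}\label{eq:recover}
 \gamma M(\theta)=\lim_{x\to+\infty}x^2\bigl(\Phi_\theta(x,x)-1\bigr)
 =\lim_{x\to+\infty}x^2\bigl(1-\Psi_\theta(x,x)\bigr).
\end{equation}
\end{theorem}

\subsection{Gaussian identities at fixed spectrum}

Write $\E_\Lambda$ for expectation with $\Lambda$ fixed. Statements about
$\E_\Lambda$ hold for any variance $\epsilon>0$.

\begin{lemma}\label{lem:product}
Fix $\Lambda$ and $x\in\C$ with $x+\lambda_j\ne0$ for all $j$. Let $g$ be
a vector of independent complex Gaussians of variance $\epsilon$,
independent of $T$. Then
\[
 1+|(x+A_N)^{-1}g|^2\ \overset{d}{=}\
 \prod_{j=1}^N\left(1+\frac{\epsilon\,e_j}{|x+\lambda_j|^2}\right),
\]
where the $e_j$ are independent exponential variables of mean one.
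\end{lemma}

\begin{proof}
The coordinates of $z=(x+A_N)^{-1}g$ satisfy
$(x+\lambda_j)z_j=g_j-\sum_{i<j}T_{ji}z_i$. Given $z_1,\ldots,z_{j-1}$,
the right side is complex Gaussian with variance $\epsilon Z_{j-1}$,
where $Z_j=1+\sum_{i\le j}|z_i|^2$. Hence
$Z_j/Z_{j-1}=1+\epsilon e_j/|x+\lambda_j|^2$, with $e_j$ exponential and
independent of the earlier coordinates.
\end{proof}

Taking expectations with $\epsilon=\gamma/N$ gives
\begin{equation}\label{eq:finiteE}
 1+\gamma\,\E_\Lambda\tau_N\bigl[(x+A_N)^{-1}(\bar x+A_N^*)^{-1}\bigr]
 =\prod_{j=1}^N\left(1+\frac{\gamma}{N|x+\lambda_j|^2}\right).
\end{equation}
Expand both sides in powers of $1/x$ and $1/\bar x$, average over
$\Lambda$, and let $N\to\infty$ in each coefficient. The two sides of
\eqref{eq:E} then have the same expansion at infinity, and analytic
continuation proves \eqref{eq:E} on $\HH^2$.

We next recall the Schur decomposition of the Ginibre ensemble
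\cite[Chapter~6]{HKPV}. Let $Z$ be an $N\times N$ matrix of independent
complex Gaussians of variance $\epsilon$, and let $\Lambda$ list its
eigenvalues in uniformly random order. This list has an almost
everywhere positive density on $\C^N$. For every integrable function
$\varphi$ that is invariant under unitary conjugation,
\begin{equation}\label{eq:schur}
 \E[\varphi(Z)\mid\hbox{spectrum of }Z]=\E_\Lambda\varphi(\Lambda+T).
\end{equation}

Let $\partial$ be the derivation on noncommutative polynomials given by
$\partial A=1\otimes1$ and $\partial A^*=0$. Products act on tensors by
$X(Y_1\otimes Y_2)X'=XY_1\otimes Y_2X'$.

\begin{lemma}\label{lem:ward}
If $Y=[A,X]$ for a polynomial $X$ in $A,A^*$, then
\begin{equation}\label{eq:ward}
 \tau(A^*Y)=\gamma\,(\tau\otimes\tau)(\partial Y).
\end{equation}
\end{lemma}

\begin{proof}
Evaluate $X$ and $Y$ at $Z$. Let $\varphi$ be a smooth, compactly
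supported function of $(\tr Z,\ldots,\tr Z^N)$. The vector field
$\sum_{ij}Y_{ij}\,\partial/\partial Z_{ij}$ sends $\tr Z^k$ to
$k\tr(Z^{k-1}[Z,X])=0$, and it annihilates the conjugate traces. It
therefore annihilates $\varphi$. Summing the Gaussian identity
$\E[\bar Z_{ij}F]=\epsilon\,\E[\partial F/\partial Z_{ij}]$ with
$F=\varphi Y_{ij}$ gives
\[
 \E\bigl[\varphi\,\tr(Z^*Y)\bigr]
 =\epsilon\,\E\bigl[\varphi\,(\tr\otimes\tr)(\partial Y)\bigr].
\]
By \eqref{eq:schur},
$\E_\Lambda\tau_N(A_N^*Y)=\gamma\,\E_\Lambda(\tau_N\otimes\tau_N)(\partial Y)$
for almost every $\Lambda$, with $Y$ now evaluated at $A_N$. Both sides
are polynomials in $\Lambda,\bar\Lambda$, so equality holds everywhere.
Average over $\Lambda$ and use the $L^2$ convergence of the traces.
\end{proof}

To apply this identity to $G$, let $\mathcal D$ be the closure of the
pairs $(X,\partial X)$ in
$\mathcal M\times(\mathcal M\widehat\otimes\mathcal M)$, with the
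projective tensor norm. The Leibniz rule makes $\mathcal D$ a Banach
algebra, and \eqref{eq:ward} extends to $X\in\mathcal D$ by continuity.
We keep the notation $\partial X$ for the second member of a pair. The
exponential series gives
\[
 \partial U_t=-\int_0^tU_s\otimes U_{t-s}\dd s,\qquad \partial U_t^*=0.
\]
Thus $U_t$ and $U_t^*$ decay exponentially in $\mathcal D$, and time
integration puts $R_x$, $S_y$ and $q$ in $\mathcal D$. If
$X\in\mathcal D$ is positive and invertible, the Neumann series
$\eta\sum_n(1-\eta X)^n$ converges in $\mathcal D$ for small $\eta>0$,
because $\norm{\partial(W^n)}\le n\norm W^{n-1}\norm{\partial W}$. Hence
$G$ and $q^{-1}$ also belong to $\mathcal D$. We have $\partial S_y=0$,
$\partial R_x=-R_x\otimes R_x$, and
\begin{equation}\label{eq:derivatives}
 \partial q=-\int_0^\infty U_s\otimes qU_s^*\dd s,\qquad
 \partial G=\theta\int_0^\infty GU_s\otimes qU_s^*G\dd s.
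\end{equation}

\subsection{Conservation of flux}

Fix $\theta\ge0$, $x=iu$ and $y=iv$ with $u,v$ real. Multiplying
$(x+A)q+q(A^*-x)=1$ by $R_x$ on the left and by $S_{-x}$ on the right
gives
\begin{equation}\label{eq:split}
 qS_{-x}+R_xq=R_xS_{-x}.
\end{equation}
For $s,t\ge0$, define
\begin{align*}
 k(t,s)&=\gamma\theta\,\tau(U_t^*GU_s),\\
 h(t)&=\gamma\theta\,\tau(R_xU_t^*GS_y),\\
 f(t)&=\Psi_\theta(-x,y)\,e^{-xt}+\gamma\theta\,\tau(R_xS_{-x}U_t^*GS_y).
\end{align*}
The kernel $k$ satisfies $k(t,s)=\overline{k(s,t)}$ and decays
exponentially in both variables. The function $f$ is a plane wave plus
an exponentially decaying term.

\begin{proposition}\label{prop:system}
These functions satisfy
\begin{equation}\label{eq:system}
 f'(t)=-xf(t)-h(t),\qquad
 h'(t)=yh(t)-\int_0^\infty k(t,s)f(s)\dd s,
\end{equation}
with $f(0)=\Phi_\theta(x,y)$ and
$h(0)=\theta\bigl(E(x,y)-\Phi_\theta(x,y)\bigr)$.
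\end{proposition}

\begin{proof}
The first equation follows from $S_{-x}(x-A^*)=-1$. The value of $h(0)$
is immediate from the definitions. By \eqref{eq:split} and
$\theta qG=1-G$,
\[
 f(0)=1+\gamma\theta\,\tau\bigl((R_xS_{-x}-qS_{-x})GS_y\bigr)
 =\Phi_\theta(x,y).
\]

For the second equation, put $X=U_t^*GS_y$ and apply \eqref{eq:ward} to
\[
 Y=[A,R_xXR_x]=XR_x-R_xX.
\]
Since $A^*X=-dX/dt$ and $XA^*=U_t^*G-yX$, we have
\begin{equation}\label{eq:left}
 \gamma\theta\,\tau(A^*Y)=yh(t)-h'(t)-\gamma\theta\,\tau(U_t^*GR_x)
 =yh(t)-h'(t)-\int_0^\infty k(t,s)e^{-xs}\dd s.
\end{equation}
In $(\tau\otimes\tau)(\partial Y)$, the two terms containing
$\partial R_x$ are $-\tau(XR_x)\tau(R_x)$ and $\tau(R_x)\tau(R_xX)$, and
they cancel. By \eqref{eq:derivatives}, the remaining terms give
\[
 \gamma(\tau\otimes\tau)(\partial Y)
 =\int_0^\infty k(t,s)\,\tau(R_xqU_s^*GS_y)\dd s
 -\gamma\theta\int_0^\infty\tau(U_t^*GU_rR_x)\,\tau(qU_r^*GS_y)\dd r.
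\]
In the last integral substitute $U_rR_x=\int_r^\infty e^{-x(s-r)}U_s\dd s$.
Exchange the absolutely convergent integrals and use
\[
 \int_0^se^{-x(s-r)}U_r^*\dd r=S_{-x}(e^{-xs}-U_s^*).
\]
Together with \eqref{eq:split}, this yields
\[
 \gamma(\tau\otimes\tau)(\partial Y)=\int_0^\infty k(t,s)
 \bigl[\tau(R_xS_{-x}U_s^*GS_y)-e^{-xs}\tau(qS_{-x}GS_y)\bigr]\dd s.
\]
Multiplied by $\gamma\theta$, the bracket is $f(s)-e^{-xs}$. Comparison
with \eqref{eq:left} proves the second equation.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
Define the flux
\[
 J(t)=(u+v)|f(t)|^2+2\Im\bigl(\overline{f(t)}h(t)\bigr),
\]
and write $kf$ for the integral in \eqref{eq:system}. That system gives
\[
 (|f|^2)'=-2\Re(\bar fh),\qquad
 (\bar fh)'=i(u+v)\bar fh-|h|^2-\bar f\,kf.
\]
Hence $J'=-2\Im(\bar f\,kf)$. The integral
$\iint\overline{f(t)}k(t,s)f(s)\dd s\dd t$ converges absolutely, and it
is real because $k$ is Hermitian. It follows that $J(0)=J(\infty)$.
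These two values are
\[
 J(0)=(u+v)|\Phi_\theta|^2-2\theta\,\Im(\Phi_\theta\bar E),\qquad
 J(\infty)=(u+v)|\Psi_\theta|^2.\qedhere
\]
\end{proof}

\subsection{Identifying the spectral law}

\begin{proof}[Proof of the remaining assertions of Theorem~\ref{thm:general}]
The operator $G$ is norm-analytic in $\theta$ near $[0,\infty)$. With the
resolvent bounds, this makes $\Phi_\theta-1$ and $\Psi_\theta-1$ analytic
with values in $\mathcal A$. Both vanish at $\theta=0$. Since $xR_x$ and
$xS_x$ tend to $1$ in norm, \eqref{eq:recover} holds.

Now take any analytic solution that is trivial at zero, with expansions
$\sum_p\phi_p\theta^p$ and $\sum_p\psi_p\theta^p$, where
$\phi_0=\psi_0=1$. For $p\ge1$ and $u+v\ne0$, the coefficient of
$\theta^p$ in \eqref{eq:main} reads
\begin{equation}\label{eq:recursion}
 \phi_p+\bar\phi_p-\psi_p-\bar\psi_p
 =\frac{2\Im(\phi_{p-1}\bar E)}{u+v}
 -\sum_{j=1}^{p-1}\bigl(\phi_j\bar\phi_{p-j}-\psi_j\bar\psi_{p-j}\bigr).
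\end{equation}
The four terms on the left lie in $L^2_{++}$, $L^2_{--}$, $L^2_{-+}$ and
$L^2_{+-}$. Thus $\phi_p$ and $-\psi_p$ are the orthogonal projections of
the right side onto $L^2_{++}$ and $L^2_{-+}$. The right side involves
only lower orders, and boundary values determine an element of
$\mathcal A$. By induction the Taylor series at zero is unique. The
identity theorem extends uniqueness to $[0,\infty)$.
\end{proof}

The recursion \eqref{eq:recursion} also generates all the moments,
through $\gamma\,\tau(q^p)=(-1)^{p-1}\lim_{x\to\infty}x^2\phi_p(x,x)$.

\section{Time reversal}\label{sec:reversal}

In the next theorem $A$ is a stable matrix, $Q$ solves $AQ+QA^*=I$, and
$P=Q^{-1}$. The stationary process has lagged covariance $e^{-tA}Q$. Run
backward, it has lagged covariance $Qe^{-tA^*}=e^{-t\tilde A}Q$, where
\begin{equation}\label{eq:reversed}
 \tilde A=QA^*P=P-A.
\end{equation}
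We shall also use the Lyapunov equation in the form
\begin{equation}\label{eq:riccati}
 PA+A^*P=P^2.
\end{equation}

\begin{theorem}\label{thm:reversal}
On the stable $N\times N$ matrices, real or complex, the map
$A\mapsto\tilde A$ is an involution that preserves Lebesgue measure. It
fixes $Q$ and $A^*A$ and conjugates the eigenvalues. In particular, let
$A=aI-X$ with $a$ real and $X$ a real or complex Ginibre matrix.
Conditionally on stability, $\tilde A$ has the law of $A$.
\end{theorem}

\begin{proof}
The matrix $\tilde A$ is similar to $A^*$, so it is stable and has the
conjugate eigenvalues. By \eqref{eq:reversed},
$\tilde AQ+Q\tilde A^*=2I-I=I$. Thus $\tilde A$ has the same covariance,
and the map is a smooth involution. Equation \eqref{eq:riccati} gives
\begin{equation}\label{eq:square}
 \tilde A^*\tilde A=P^2-PA-A^*P+A^*A=A^*A.
\end{equation}

Let $\mathcal H$ be the real vector space of self-adjoint matrices.
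Since $A+\tilde A\in\mathcal H$, the differential of the map preserves
$\mathcal H$ and acts as $-1$ on the quotient by $\mathcal H$. If it
sends $H\in\mathcal H$ to $\tilde H$, then differentiating
\eqref{eq:square} gives
\[
 \tilde A^*\tilde H+\tilde H\tilde A=A^*H+HA.
\]
The determinant of $H\mapsto A^*H+HA$ on $\mathcal H$ is
$\prod_{i,j}(\bar\lambda_i+\lambda_j)$ in the complex case and
$\prod_{i\le j}(\lambda_i+\lambda_j)$ in the real case. It is nonzero
and takes the same value for $\tilde A$. The Jacobian therefore has
modulus one. Finally, the density of $aI-X$ depends only on $\tr A^*A$
and $\Re\tr A$, both of which are preserved.
\end{proof}

The adjoint $\tilde A^*=PAQ$ has the same spectrum as $A$. Apply the
theorem to the stable samples of the matrix $Z$ in \eqref{eq:schur}, and
condition on the spectrum. For bounded, continuous, unitarily invariant
$\varphi$, we obtain
\begin{equation}\label{eq:conditional}
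 \E_\Lambda\varphi(\tilde A_N^*)=\E_\Lambda\varphi(A_N)
\end{equation}
for almost every stable $\Lambda$. By continuity, this holds for every
stable $\Lambda$.

The following lemma carries such identities to the limit. For a stable
matrix $A_N$ with covariance $Q_N$, put
$Q_{N,L}=\int_0^Le^{-tA_N}e^{-tA_N^*}\dd t$.

\begin{lemma}\label{lem:transfer}
Let $A_N$ be any random matrices whose $*$-moments converge in
probability to those of a stable $A\in\mathcal M$. Suppose that, with
probability tending to one, $A_N$ is stable and $\norm{A_N}\le K$ for a
fixed $K$. Suppose also that
\begin{equation}\label{eq:tail}
 \lim_{L\to\infty}\limsup_{N\to\infty}
 \Prob\{\tau_N(Q_N-Q_{N,L})>\eta\}=0\qquad\hbox{for every }\eta>0.
\end{equation}
Then, in probability, the joint $*$-moments of $(A_N,Q_N^{-1})$ converge
to those of $(A,q^{-1})$, and $\tau_N\log Q_N\to\tau\log q$.
\end{lemma}

\begin{proof}
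Put $b=1+2K$. On the stated event $e^{-tA_N}e^{-tA_N^*}\ge e^{-2Kt}$, so
$b^{-1}\le Q_{N,L}\le Le^{2KL}$ for $L\ge1$. At fixed $L$, the
exponential series and the Weierstrass theorem approximate $Q_{N,L}^{-1}$
and $\log Q_{N,L}$ in norm by polynomials in $A_N,A_N^*$, uniformly in
$N$. Both conclusions therefore hold for the truncated covariances.

Since $Q_N\ge Q_{N,L}$, we have $0\le Q_N^{-1}\le Q_{N,L}^{-1}\le b$.
Comparing ordered eigenvalues gives
\begin{align*}
 \tau_N(Q_{N,L}^{-1}-Q_N^{-1})&\le b^2\,\tau_N(Q_N-Q_{N,L}),\\
 0\le\tau_N(\log Q_N-\log Q_{N,L})&\le b\,\tau_N(Q_N-Q_{N,L}).
\end{align*}
The first line bounds a normalized trace norm, so it controls every joint
moment. The truncations of $q$ converge in norm. Let $L\to\infty$ and use
\eqref{eq:tail}.
\end{proof}

\begin{proposition}\label{prop:limit}
For the model \eqref{eq:model}, the empirical law of $Q_N$ converges in
probability to the law of $q$, and $\E\tau_N\log Q_N\to\tau\log q$. The
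operator $\tilde A=qA^*q^{-1}$ has the same $*$-distribution as $A^*$.
\end{proposition}

\begin{proof}
Choose $\eta>0$ with $\Re\lambda\ge2\eta$ on the support of $\nu$. For
$x=-\eta+iu$, the right side of \eqref{eq:finiteE} is at most
$1+C/(1+u^2)$, uniformly in $N$. Plancherel's identity gives
\[
 \int_0^\infty e^{2\eta t}\,\E\tau_N(e^{-tA_N}e^{-tA_N^*})\dd t\le C.
\]
This proves \eqref{eq:tail} and $\E\tau_NQ_N\le C$. The usual net bound
shows that $\norm{A_N}$ is bounded with probability tending to one and
has uniformly bounded moments. Lemma~\ref{lem:transfer} applies.

The empirical law of $Q_N^{-1}$ thus converges to a law on $(0,\infty)$,
and inversion gives the first assertion. The bounds
$-\log(1+2\norm{A_N})\le\tau_N\log Q_N\le\log\tau_NQ_N$ provide uniform
integrability, which gives the second. Finally,
$\tilde A_N^*=Q_N^{-1}-A_N^*$ converges in $*$-moments to
$q^{-1}-A^*=\tilde A^*$. By \eqref{eq:conditional}, its normalized traces
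have the laws of those of $A_N$, so the two limits agree.
\end{proof}

\section{A monotone equation}\label{sec:monotone}

Equation \eqref{eq:main} can be written as a sum of squares. When the
factors have no zeros, taking logarithms removes one of the two unknowns.
Put $E_*=\sup_{u\in\R}E(iu,-iu)$.

\begin{theorem}\label{thm:monotone}
In the setting of Theorem~\ref{thm:general}, let $\theta>0$ satisfy
\begin{equation}\label{eq:range}
 \theta\norm q\,(E_*-2)<1.
\end{equation}
Then $\chi=\log|\Psi_\theta(-iu,iv)|^2$ is the only real solution of
\eqref{eq:log} in $\Pi L^2(\R^2)$. The right side of \eqref{eq:integral}
converges absolutely and equals $\gamma M(\theta)$.
\end{theorem}

\begin{proof}
For every $\theta>0$, define
\[
 V_\theta(x,y)=\frac{(x+y)\Phi_\theta(x,y)+\theta E(x,y)}{x+y+\theta}.
\]
On $\HH^2$, both $|x+y|$ and $\theta$ are at most $|x+y+\theta|$, so
$V_\theta-1\in\mathcal A$. Expanding the square and using
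\eqref{eq:main} gives
\begin{equation}\label{eq:squares}
 |V_\theta|^2=(1-\ell)|\Psi_\theta|^2+\ell|E|^2\qquad\hbox{on }\R^2.
\end{equation}

\emph{The function $V_\theta$ has no zeros.}
The right side of \eqref{eq:squares} is positive and tends to one at
infinity. Hence $m(\theta)=\inf_{u,v}|V_\theta(iu,iv)|>0$. The map
$\theta\mapsto V_\theta$ is continuous in the supremum norm, so $m$ is
continuous. Let $I$ be the set of $\theta>0$ for which
$\inf_{\HH^2}|V_\theta|>0$. This set is open. For $\theta\in I$, the
maximum principle for $1/V_\theta$, applied in each variable, gives
$|V_\theta|\ge m(\theta)$ on $\HH^2$. Thus $I$ is also closed in
$(0,\infty)$. As $\theta\to\infty$ we have $|V_\theta-E|\le C\norm G\to0$,
and $E$ is bounded away from zero by \eqref{eq:E}. So $I$ is nonempty,
and $I=(0,\infty)$.

\emph{The function $\Psi_\theta$ has no zeros.}
Since $qS_x=(x+\tilde A)^{-1}q$,
\[
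 1-\Psi_\theta(x,y)=\gamma\,\tau\bigl((x+\tilde A)^{-1}(1-G)S_y\bigr).
\]
By Proposition~\ref{prop:limit}, the operators $(x+\tilde A)^{-1}$ and
$S_x$ have the same norm in $L^2(\tau)$. For imaginary $x$, the square of
this norm is at most $(E_*-1)/\gamma$. The Cauchy--Schwarz inequality,
the maximum principle and \eqref{eq:range} give
\[
 \sup_{\HH^2}|1-\Psi_\theta|
 \le\frac{\theta\norm q}{1+\theta\norm q}\,(E_*-1)<1.
\]

\emph{Existence and uniqueness.}
The branches of $\log V_\theta$ and $\log\Psi_\theta$ that vanish at
infinity belong to $\mathcal A$. Therefore $\chi\in\Pi L^2$ and
$\Pi\log|V_\theta|^2=0$. With \eqref{eq:squares}, this is \eqref{eq:log}.
For any real $\chi_1\in L^2$, the function
$\Gamma(\chi_1)=\log((1-\ell)e^{\chi_1}+\ell|E|^2)$ lies between $\chi_1$
and $\log|E|^2$, so it belongs to $L^2$. If $\chi_1\in\Pi L^2$ is another
solution, then
\[
 \iint(\chi_1-\chi)\bigl(\Gamma(\chi_1)-\Gamma(\chi)\bigr)\dd u\dd v=0.
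\]
Off the line $u+v=0$, the map $\Gamma$ is pointwise strictly increasing.
Hence $\chi_1=\chi$ almost everywhere.

\emph{The transform.}
The integrand in \eqref{eq:integral} is $W=\log|V_\theta|^2-\chi$. The
function $\log|E|^2-\chi$ is bounded by $C/((1+|u|)(1+|v|))$, and so
\[
 |W|\le\frac{C\ell}{(1+|u|)(1+|v|)}.
\]
This is integrable by Young's inequality, since $\ell$ is an integrable
function of $u+v$. For real $x>0$, the Poisson formula in each variable
gives
\[
 \frac1{\pi^2}\iint\frac{x^4\,W(u,v)}{(x^2+u^2)(x^2+v^2)}\dd u\dd v
 =2x^2\bigl(\log|V_\theta(x,x)|-\log|\Psi_\theta(x,x)|\bigr).
\]
As $x\to\infty$, the left side tends to $\pi^{-2}\iint W$. We have
$V_\theta(x,x)-\Phi_\theta(x,x)=O(x^{-3})$, so \eqref{eq:recover} shows
that the right side tends to $4\gamma M(\theta)$.
\end{proof}

The following comparison with \cite{Feng} is formal and is not used in
any proof. In the circular case with $\delta,u,v$ small,
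$|E|^{-2}\approx\Delta^2+(u+v)^2$, where $\Delta=2\delta+u^2$. If $\chi$
is neglected, \eqref{eq:integral} reduces to
$(2\pi)^{-1}\int(\sqrt{\Delta^2+2\theta}-\Delta)\dd u$. The coefficient
of $(-1)^{p-1}\theta^p$ in this expression is
\[
 \frac{\Gamma(2p-\frac32)}{2^{3p-3/2}\sqrt\pi\,p!\,(p-1)!}\,\delta^{3/2-2p},
\]
with $\Gamma$ now the gamma function. This is the asymptotic value of
$\tau(q^p)$ proved in \cite[Theorem~2.1]{Feng}.

\section{Entropy and inverse moments}\label{sec:explicit}

\subsection{The determinant}

Time reversal gives the expected log-determinant in every dimension.

\begin{theorem}\label{thm:det}
For $A_N=\Lambda+T$ with $\Lambda$ fixed and stable,
\begin{equation}\label{eq:detN}
 \E_\Lambda\log\det Q_N=-\sum_j\log(2\Re\lambda_j)
 +\sum_{i<j}\int_0^\infty
   \log\left(1+\frac{\epsilon s}{|\lambda_i+\bar\lambda_j|^2}\right)e^{-s}\dd s.
\end{equation}
Consequently, in the setting of Theorem~\ref{thm:general},
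\begin{equation}\label{eq:detlimit}
 \tau\log q=-\int\log(2\Re\lambda)\,\nu(\dd\lambda)
 +\frac\gamma2\iint\frac{\nu(\dd\lambda)\,\nu(\dd\lambda')}
                         {|\lambda+\bar\lambda'|^2}.
\end{equation}
In the circular case this equals the right side of \eqref{eq:entropy}.
\end{theorem}

\begin{proof}
Let $A_n$ be the leading $n\times n$ block of $A_N$, and put
$\lambda=\lambda_{n+1}$. By triangularity, the leading blocks of $Q_N$
are the covariances of the $A_n$. Write
\[
 A_{n+1}=\begin{pmatrix}A_n&0\\ g^*&\lambda\end{pmatrix},\qquad
 Q_{n+1}=\begin{pmatrix}Q_n&w\\ w^*&d\end{pmatrix},\qquad P=Q_n^{-1}.
\]
The last column of the Lyapunov equation says that
\[
 g=-P(\bar\lambda+A_n)w,\qquad 2(\Re\lambda)\,d=1-g^*w-w^*g.
\]
The ratio $\det Q_{n+1}/\det Q_n$ is $d-w^*Pw$. Substituting these
relations and using \eqref{eq:riccati}, we obtain
\[
 2\Re\lambda\,\frac{\det Q_{n+1}}{\det Q_n}
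 =1+w^*(A_n^*P+PA_n)w=1+|Pw|^2
 =1+|(\bar\lambda+\tilde A_n^*)^{-1}g|^2.
\]
The Gaussian vector $g$ is isotropic and independent of $A_n$. By
\eqref{eq:conditional}, replacing $\tilde A_n^*$ by $A_n$ does not change
the law of the last expression. Lemma~\ref{lem:product} with
$x=\bar\lambda$ gives its expected logarithm. Summation over $n$ proves
\eqref{eq:detN}. Take $\epsilon=\gamma/N$, average over $\Lambda$, and
apply Proposition~\ref{prop:limit} to get \eqref{eq:detlimit}.

In the circular case let $z,z'$ be independent and uniform on the unit
disk. The variable $2\Re z$ is standard semicircular, with the Catalan
numbers $\Cat_n$ as even moments. The variable $z+z'$ is rotation
invariant, and Vandermonde's identity gives
\[
 \E|z+z'|^{2n}=\sum_{k=0}^n\binom nk^2\frac1{(k+1)(n-k+1)}
 =\frac{\Cat_{n+1}}{n+1}.
\]
Put $\Sigma=\sum_{n\ge1}n^{-1}\Cat_n(2a)^{-2n}$. Expansion in powers of
$1/(2a)$ shows that the two terms of \eqref{eq:detlimit} are
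$-\log(2a)+\Sigma/2$ and $\Sigma/2$. With $\rho=e^{-2\kappa}$ we have
$(2a)^{-2}=\rho/(1+\rho)^2$ and $\sum_{n\ge1}\Cat_n(2a)^{-2n}=\rho$.
Hence $d\Sigma/d\rho=(1-\rho)/(1+\rho)$ and
$\Sigma=2\log(1+\rho)-\rho$. Since $\log(2a)=\kappa+\log(1+\rho)$, the
result follows.
\end{proof}

The first term of \eqref{eq:detlimit} is the value for a normal drift
with the same eigenvalues. The excess due to nonnormality is exactly
linear in the variance $\gamma$ of the triangular part.

\subsection{The precision matrix}

\begin{proposition}\label{prop:precision}
In the circular case, $P=q^{-1}$ satisfies $\tau(P)=2a$, and $\tau(P^2)$
equals the right side of \eqref{eq:lambert}.
\end{proposition}

\begin{proof}
For a circular element, integration by parts holds without restriction
to commutators \cite{MS}:
\begin{equation}\label{eq:circularSD}
 \tau\bigl((A^*-a)X\bigr)=(\tau\otimes\tau)(\partial X),
 \qquad X\in\mathcal D.
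\end{equation}
Take $X=PU_tq$ and put $w(t)=\tau(PU_t)$. Since $A^*=P-PAq$ and
$\tau(c^n)=0$ for $n\ge1$, the left side of \eqref{eq:circularSD} is
$w(t)-2ae^{-at}$. By \eqref{eq:derivatives} and
$\partial P=-P(\partial q)P$, the right side is
\begin{equation}\label{eq:three}
 \int_0^\infty w(s)\,\tau(qU_s^*PU_tq)\dd s
 -\int_0^tw(s)\,\tau(U_{t-s}q)\dd s
 -\int_t^\infty w(s)\,\tau(qU_{s-t}^*)\dd s.
\end{equation}

Time reversal evaluates the first kernel. We have
$qU_s^*PU_tq=e^{-s\tilde A}qe^{-t\tilde A^*}$, and $q$ is also the
covariance of $\tilde A$. By Proposition~\ref{prop:limit}, $\tilde A$ is
distributed as $A^*$, which in the circular case is distributed as $A$.
Therefore
\[
 \tau(qU_s^*PU_tq)=\int_0^\infty K(s+r,t+r)\dd r,\qquad
 K(s,t)=\tau(U_sU_t^*)=e^{-a(s+t)}\sum_{n\ge0}\frac{(st)^n}{n!^2}.
\]
As $K$ is symmetric, the other two kernels in \eqref{eq:three} are the
same integral taken over $r>-\min(s,t)$. Thus $w$ satisfies the linear
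equation
\[
 w(t)+\int_0^\infty w(s)\int_0^{\min(s,t)}K(s-r,t-r)\dd r\dd s=2ae^{-at}.
\]

For real $z>a$ put $z'=2a-1/z$ and $\hat w(z)=\tau(P(z-c)^{-1})$.
Integrate the last equation against $e^{-(z-a)t}$. Since
$\int_0^\infty e^{-(z-a)t}K(s,t)\dd t=z^{-1}e^{-(z'-a)s}$, we find
\[
 \hat w(z)+\frac{\hat w(z)-\hat w(z')}{z(z'-z)}=\frac{2a}z
 \qquad(z\ne z').
\]
In terms of $F(z)=(2a-z)\hat w(z)$, this reads
\begin{equation}\label{eq:cocycle}
 F(z)-F(z')=2a\left(\frac{2a}z-\frac1{z^2}-1\right),\qquad z>a.
\end{equation}
As $z\to\infty$,
\[
 F(z)=-\tau(P)+\frac{2a\tau(P)-\tau(Pc)}z+O(z^{-2}),\qquad
 F(z')=-\frac{F'(2a)}z+O(z^{-2}).
\]
Comparing coefficients gives $\tau(P)=2a$ and $\tau(Pc)=F'(2a)$.

Let $s_k=\sinh k\kappa$ and $z_k=s_{k+1}/s_k$. Then $z_1=2a$,
$z_k'=z_{k+1}$ and $z_k\downarrow e^\kappa>a$. Differentiate
\eqref{eq:cocycle} at $z_k$ and divide by $s_k^2$. This gives
\[
 \frac{F'(z_k)}{s_k^2}-\frac{F'(z_{k+1})}{s_{k+1}^2}
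 =\frac{4a(s_k-as_{k+1})}{s_{k+1}^3}
 =-\frac{4as_1\cosh((k+1)\kappa)}{s_{k+1}^3}.
\]
The values $F'(z_k)$ are bounded, so summation over $k\ge1$ yields
\[
 \tau(Pc)=-4as_1^3\sum_{k\ge2}\frac{\cosh k\kappa}{s_k^3}.
\]
By \eqref{eq:riccati}, $\tau(P^2)=2a\tau(P)-2\Re\tau(Pc)$, which completes
the proof.
\end{proof}

\section{Passing to independent entries}\label{sec:iid}

Write $q_\delta$ for the covariance of $A=a-c$, and let $\mu_\delta$ be
its spectral law.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:explicit}]
Under \eqref{eq:entries}, the standard moment expansion shows that $X_N$
converges to $c$ in $*$-moments, in probability. Bai and Yin \cite{BY}
prove that $\limsup_N\norm{X_N^k}\le k+1$ almost surely for each fixed
$k$. Choose $k$ with $k+2\le(1+\delta/2)^k$. With probability tending to
one, $\norm{X_N}\le3$ and $\norm{X_N^k}\le k+2$. On this event
$\norm{X_N^n}\le3^k(1+\delta/2)^n$ for all $n$, so
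\[
 \norm{e^{-t(aI-X_N)}}\le3^ke^{-\delta t/2}.
\]
The drift is then stable, and \eqref{eq:tail} holds.
Lemma~\ref{lem:transfer} gives convergence of the empirical law of
$Q_{N,\delta}^{-1}$, hence of $Q_{N,\delta}$, and of the normalized
log-determinant.

Theorem~\ref{thm:main}(a) is now the circular case of
Theorem~\ref{thm:general}. For part~(b), note that
$E_*-2=(2-a^2)/(a^2-1)$. If $a\ge\sqrt2$, then \eqref{eq:range} holds for
every $\theta$. Otherwise $E_*-2<1/(2\delta)$, and the bound
$\delta^2\norm{q_\delta}\le e/4+e\delta/2$ of \cite[Lemma~2.7]{Feng}
gives $\norm{q_\delta}<2\delta^{-2}$. So \eqref{eq:range} holds for
$\theta\le\delta^3$, and Theorem~\ref{thm:monotone} applies.
Theorem~\ref{thm:explicit} follows from Theorem~\ref{thm:det} and
Proposition~\ref{prop:precision}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
The operators $q_\delta$ increase as $\delta$ decreases, and so do the
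quantile functions of $\mu_\delta$. For $\delta\le1$ these functions are
at least $1/8$. By \eqref{eq:entropy} and monotone convergence, the
logarithm of their limit has integral $\log2-1$. The limit is thus finite
almost everywhere and defines $\mu_0$. The inverse moments converge by
bounded convergence. Since $x^3\cosh x/\sinh^3x$ is bounded on
$(0,\infty)$ and tends to one at zero, the right side of
\eqref{eq:lambert} tends to $4+8\sum_{k\ge2}k^{-3}=8\zeta(3)-4$.

Suppose the Stieltjes transform $S(\delta,z)$ were algebraic. Then
$(S-2a)/z$ would satisfy a polynomial equation with coefficients in
$\C[\delta,z]$, not all divisible by $z$. Letting $z\to0$ would make
\eqref{eq:lambert} algebraic in $\delta$. Hence
\[
 \frac14\sum_{k\ge1}\frac{\cosh k\kappa}{\sinh^3k\kappa}
 =\sum_{k\ge1}\frac{\rho^k(1+\rho^k)}{(1-\rho^k)^3},\qquad\rho=e^{-2\kappa},
\]
would be algebraic in $\rho$. This series is holomorphic in the unit
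disk. Let $\rho$ tend radially to a primitive $d$th root of unity. The
terms with $d\mid k$ are positive, and the first of them has order
$(1-|\rho|)^{-3}$. The other terms have denominators bounded away from
zero, so their sum is $O((1-|\rho|)^{-1})$. Every root of unity is
therefore a singularity. An algebraic function has only finitely many
singularities, which is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BY} Z.~D. Bai and Y.~Q. Yin.
Limiting behavior of the norm of products of random matrices and two
problems of Geman--Hwang.
\emph{Probab. Theory Related Fields} \textbf{73} (1986), 555--569.

\bibitem{BD} P.~Bourgade and G.~Dubach.
The distribution of overlaps between eigenvectors of Ginibre matrices.
\emph{Probab. Theory Related Fields} \textbf{177} (2020), 397--464.

\bibitem{CM} J.~T. Chalker and B.~Mehlig.
Eigenvector statistics in non-Hermitian random matrix ensembles.
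\emph{Phys. Rev. Lett.} \textbf{81} (1998), 3367--3370.

\bibitem{DH} K.~Dykema and U.~Haagerup.
DT-operators and decomposability of Voiculescu's circular operator.
\emph{Amer. J. Math.} \textbf{126} (2004), 121--189.

\bibitem{EO} B.~Eynard and N.~Orantin.
Mixed correlation functions in the 2-matrix model, and the Bethe ansatz.
arXiv:hep-th/0504029 (2005).

\bibitem{EP} B.~Eynard and A.~Prats Ferrer.
2-matrix versus complex matrix model, integrals over the unitary group as
triangular integrals.
\emph{Comm. Math. Phys.} \textbf{264} (2006), 115--144.

\bibitem{Feng} P.~Feng.
Covariance spectra of random linear systems near instability.
arXiv:2610.34920 (2026).

\bibitem{FGNT} Y.~V. Fyodorov, E.~Gudowska-Nowak, M.~A. Nowak and
W.~Tarnowski.
Non-orthogonal eigenvectors, fluctuation-dissipation relations and
entropy production. arXiv:2310.09018 (2023).

\bibitem{HVG} G.~Hennequin, T.~P. Vogels and W.~Gerstner.
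Non-normal amplification in random balanced neuronal networks.
\emph{Phys. Rev. E} \textbf{86} (2012), 011909.

\bibitem{HKPV} J.~B. Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag.
\emph{Zeros of Gaussian Analytic Functions and Determinantal Point
Processes}. American Mathematical Society, 2009.

\bibitem{HS} Y.~Hu and H.~Sompolinsky.
The spectrum of covariance matrices of randomly connected recurrent
neuronal networks with linear dynamics.
\emph{PLoS Comput. Biol.} \textbf{18} (2022), e1010327.

\bibitem{KL} A.~Krajenbrink and P.~Le Doussal.
Inverse scattering of the Zakharov--Shabat system solves the weak noise
theory of the Kardar--Parisi--Zhang equation.
\emph{Phys. Rev. Lett.} \textbf{127} (2021), 064101.

\bibitem{MS} J.~A. Mingo and R.~Speicher.
\emph{Free Probability and Random Matrices}. Springer, 2017.

\bibitem{OY} N.~O'Connell and M.~Yor.
Brownian analogues of Burke's theorem.
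\emph{Stochastic Process. Appl.} \textbf{96} (2001), 285--304.

\bibitem{PR} V.~M. Preciado and M.~A. Rahimian.
Controllability Gramian spectra of random networks.
arXiv:1609.04727 (2016).

\bibitem{ZV} J.~A. Zavatone-Veth.
Stationary covariance spectra of discrete-time non-normal random
recurrent dynamics. arXiv:2606.31944 (2026).

\end{thebibliography}
\end{document}
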